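# A Short Proof of the Power Bounds for Add-remove Heterogeneous Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Courtade introduced Add-remove Heterogeneous Differential Privacy (AHDP) for settings in which a user's privacy demand carries information about their data. Their main result gives upper and lower bounds on the power of an adversary who sees part of a dataset and tries to identify the rest. We give a short, self-contained proof of it. First, we obtain both upper bounds from one packing inequality. Second, we obtain both lower bounds from one standard mechanism, a histogram with geometric noise. This also repairs the original argument, whose mechanism is not AHDP in general. Finally, the proof closes the gap that the original bounds leave when the number of unseen users is unrestricted.

**Keywords:** Differential Privacy, Personalized Privacy, Hypothesis Testing, Geometric Mechanism

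## 1 Introduction

Differential Privacy (DP) [5] limits the influence of one user on a published statistic. Personalized versions of DP [8] let each user choose that limit. The choice can itself be revealing, since a request for strong protection may signal an unusual record. The AHDP framework of Chaudhuri and Courtade [4] therefore protects the data value and the privacy demand as a pair.

They justify the framework through a guessing game. An adversary knows all but at most $t$ records, observes the output of a mechanism, and must name the missing data values. The best success probability it can guarantee is called its *power*. Proposition 6 of [4] ("Power under AHDP") bounds the power for $t=1$ and for $t\to\infty$. That paper labels all its results as propositions, and we regard this one as its main theorem, since it is the central guarantee offered for AHDP.

### 1.1 Our Contributions

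The only earlier proof we know is that of [4, Appendix E]. For the upper bounds, it passes to error probabilities and constructs a prior on the hypotheses. For the lower bounds, it builds an exponential mechanism [10] for each observed dataset and each $t$, and then estimates the normalizing constants. Our proof needs none of these steps. Specifically, we

1. Derive both upper bounds by summing the probabilities of the adversary's guesses on a single dataset.
2. Derive both lower bounds from a single noisy histogram. One bound is the probability that the noise vanishes, and the other is a telescoping product.
3. Obtain a stronger statement. The bounds for $t\to\infty$ now coincide, and the mechanism does not depend on what the adversary has seen.

**Organization:** Section 2 gives the definitions and describes a gap in the earlier proof. Section 3 presents the mechanism and the result, and Section 4 concludes. Appendix A contains the entire proof.

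### 1.2 Related Work

The upper bounds use the packing argument of Hardt and Talwar [7], in the row-sum form found in Alvim et al. [2]. The proof in [4] rests on the same inequality, centered at the observed dataset. Our sharper bound comes from moving the center. Alvim et al. also attain the packing bound with an exponential mechanism on sufficiently symmetric graphs, where every input has the same normalizing constant. The hypothesis sets considered here lack that symmetry.

The geometric mechanism is due to Ghosh, Roughgarden and Sundararajan [6], as is the idea of serving different observers by post-processing one release. Their optimality theorem concerns a single count and does not extend to histograms in general [3]. We do not use it.

Our test for $t=1$ scans the coordinates and accepts each with a tuned probability. This device comes from online contention resolution, in particular Alaei's magician [1] (see also [9, Appendix A.1]). We have not seen it used to show that a geometric histogram attains the packing bound.

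## 2 Background and Problem Definition

### 2.1 Notation

A record is a pair $(i,\epsilon)$ of a data value $i$ and a privacy demand $\epsilon\in[0,\infty]$. As in [4], the possible records form a finite set $\mathcal W$, and a dataset is a finite multiset of records. Label the data values occurring in $\mathcal W$ by $1,\dots,k$, and let

$$
\epsilon_i=\min\{\epsilon:(i,\epsilon)\in\mathcal W\},\qquad q_i=e^{-\epsilon_i}\in[0,1].
$$

The pairs $(i,\epsilon_i)$ form the set called $\mathcal W_o$ in [4]. We write $\Pi(D)\in\mathbb Z_{\ge0}^k$ for the histogram of the data values in $D$, and $u_1,\dots,u_k$ for the unit vectors. We use $e^{-\infty}=0$ and $0^0=1$.

### 2.2 Background on AHDP and Power

**Definition 1 (AHDP).** A mechanism $M$, defined on all datasets, is $\mathcal W$-AHDP if

$$
\Pr\{M(D)\in S\}\ \ge\ e^{-\epsilon}\,\Pr\{M(D')\in S\} \tag{1}
$$

for every measurable $S$ whenever $D'$ arises from $D$ by adding or removing one record $(i,\epsilon)\in\mathcal W$.

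This is the one-record form of [4, Definition 3]. That definition asks for some loss function $\alpha(i,\epsilon)\le\epsilon$, which is equivalent to taking $\alpha(i,\epsilon)=\epsilon$. (The range of $\alpha$ is printed there as $\mathbb Z_{\ge0}$, but real values are used throughout.) By integration, (1) remains true after any randomized post-processing of $M$.

Fix a dataset $D_o$ observed by the adversary. The threat model $\mathcal H_t$ consists of the datasets obtained by adding at most $t$ records to $D_o$. Identifying the data values of $D\in\mathcal H_t$ amounts to guessing

$$
v(D)=\Pi(D)-\Pi(D_o)\ \in\ V_t:=\{v\in\mathbb Z_{\ge0}^k: v_1+\dots+v_k\le t\}.
$$

**Definition 2 (Power [4, Definition 5]).** With $\psi$ ranging over randomized tests,

$$
\mathcal P(M,\mathcal H_t)=\sup_\psi\ \min_{D\in\mathcal H_t}\ \Pr\{\psi(M(D))=v(D)\}.
$$

A guess outside $V_t$ is always wrong, so permitting such guesses does not change the power. Since $\mathcal H_t\subseteq\mathcal H_{t+1}$, the power is nonincreasing in $t$ and has a limit.

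### 2.3 An Issue with the Previous Proof

The lower bounds in [4] use the mechanism that outputs $w\in V_t$ with probability proportional to $\prod_i q_i^{|w_i-v_i(D)|}$. The privacy calculation there omits the normalizing constant, which depends on $D$.

**Example 1.** Let $\mathcal W=\{1,2\}\times\{\log2\}$ and $t=1$. The outputs $(0,u_1,u_2)$ have probabilities $(\frac12,\frac14,\frac14)$ on $D_o$. After a record with value $1$ is added, they have probabilities $(\frac27,\frac47,\frac17)$. The probability of $u_1$ grows by the factor $\frac{16}{7}>2$, so the mechanism is not $\mathcal W$-AHDP.

The lower bounds are nevertheless true, as a different mechanism shows.

## 3 Characterizing the Power

We use the noisy histogram

$$
G(D)=\Pi(D)+N,\qquad \Pr\{N_i=n\}=\frac{1-q_i}{1+q_i}\,q_i^{|n|}\quad(n\in\mathbb Z), \tag{2}
$$

where $N_1,\dots,N_k$ are independent. If $q_i=1$, we let $N_i$ be $+\infty$ or $-\infty$ with equal probability, so that coordinate $i$ reveals nothing. Formula (2) remains valid in this case.

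**Proposition 1 (Power under AHDP).** *For every $D_o$ and every $\mathcal W$-AHDP mechanism $M$,*

$$
\text{(A1)}\ \ \lim_{t\to\infty}\mathcal P(M,\mathcal H_t)\le\prod_{i=1}^k\frac{1-q_i}{1+q_i},
\qquad
\text{(A2)}\ \ \mathcal P(M,\mathcal H_1)\le\frac1{1+\sum_{i=1}^k q_i}.
$$

*Conversely, $G$ is $\mathcal W$-AHDP, and for every $D_o$ and $t$,*

$$
\text{(B1)}\ \ \mathcal P(G,\mathcal H_t)\ge\prod_{i=1}^k\frac{1-q_i}{1+q_i},
\qquad
\text{(B2)}\ \ \mathcal P(G,\mathcal H_1)\ge\frac1{1+\sum_{i=1}^k q_i}.
$$

This implies all four parts of [4, Proposition 6], where (A1) has the larger right-hand side $\prod_i(1-q_i)$. The proof is in Appendix A.

The idea behind the upper bounds is that a guess which is likely on one dataset stays somewhat likely on nearby ones, while the probabilities on any one dataset sum to one. For (B1), the adversary takes the noisy histogram at face value. For (B2), it looks for a count that exceeds the observed one, and sometimes passes over such a count so that every hypothesis has the same chance of being identified.

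**Remark 1 (Special cases).** Taking $\mathcal W=\{1,\dots,k\}\times\{\epsilon\}$ gives the homogeneous result [4, Proposition 5]. The two-hypothesis result [4, Proposition 7] follows from the case $k=t=1$, with the single record type $(x,\epsilon)$. For its upper bound, apply (A2) to $E\mapsto M(D_o+E)$ with nothing observed. For its lower bound, run $G$ on the records equal to $(x,\epsilon)$ and ignore the rest.

## 4 Conclusion and Future Work

The power bounds for AHDP follow from one packing inequality and two tests applied to a geometric histogram. The argument determines the largest possible power both for $t=1$ and in the limit $t\to\infty$. It leaves open the exact value for $1<t<\infty$, and whether $G$ attains it.

## A Proof of Proposition 1

**Upper bounds.** For $v\in V_t$, let $D_v\in\mathcal H_t$ consist of $D_o$ together with $v_i$ copies of $(i,\epsilon_i)$ for each $i$. Suppose a test $\psi$ succeeds with probability at least $p$ on every dataset in $\mathcal H_t$, and fix $c\in V_t$. Moving from $D_c$ to $D_v$ one record at a time and applying (1) gives

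$$
1\ \ge\ \sum_{v\in V_t}\Pr\{\psi(M(D_c))=v\}\ \ge\ p\sum_{v\in V_t}\prod_{i=1}^k q_i^{|v_i-c_i|}.
$$

Taking $t=1$ and $c=0$ gives (A2).

For (A1), take $t=2km$ and $c=(m,\dots,m)$, and keep only the terms with $v\in\{0,\dots,2m\}^k$. This gives

$$
\mathcal P(M,\mathcal H_{2km})\ \le\ \prod_{i=1}^k\Big(\sum_{n=-m}^m q_i^{|n|}\Big)^{-1}\ \xrightarrow[m\to\infty]{}\ \prod_{i=1}^k\frac{1-q_i}{1+q_i}.
$$

**Converse direction.** Adding or removing a record $(i,\epsilon)$ changes only coordinate $i$ of the histogram, and changes it by one. By (2), each output keeps at least a fraction $q_i\ge e^{-\epsilon}$ of its probability. Hence $G$ is $\mathcal W$-AHDP.

Write $v=v(D)$. The adversary can compute $Y=G(D)-\Pi(D_o)=v+N$.

For (B1), it guesses $Y$. This is correct exactly when $N=0$, which has probability $\prod_i\frac{1-q_i}{1+q_i}$.

For (B2), we have $v\in\{0,u_1,\dots,u_k\}$. Put $s_i=1+q_i+\dots+q_k$ and $s_{k+1}=1$, and use the following test.

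> Visit $i=1,\dots,k$ in order. If $Y_i\ge1$, then with probability $(1+q_i)/s_i\le 1$ stop and guess $u_i$. If the scan never stops, guess $0$.

The noise coordinates are independent, with $\Pr\{N_i\ge0\}=\frac1{1+q_i}$ and $\Pr\{N_i\ge1\}=\frac{q_i}{1+q_i}$. So, given that the scan reaches $i$,

- if $v_i=1$, it stops there with probability $1/s_i$;
- if $v_i=0$, it continues with probability $1-q_i/s_i=s_{i+1}/s_i$.

The success probabilities for $v=u_j$ and for $v=0$ are therefore, respectively,

$$
\Big(\prod_{i<j}\frac{s_{i+1}}{s_i}\Big)\frac1{s_j}=\frac1{s_1}
\qquad\text{and}\qquad
\prod_{i=1}^k\frac{s_{i+1}}{s_i}=\frac1{s_1}.
$$

Since $s_1=1+\sum_i q_i$, this proves (B2). $\blacksquare$
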